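# The number of resistors needed in series-parallel network realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hughes proved that a series-parallel network with at most three energy storage elements can be replaced by one with the same impedance, at most three energy storage elements and at most four resistors. We extend this theorem to any number of storage elements. For every $M\ge3$, each impedance realized by a series-parallel network with at most $M$ storage elements has such a realization with at most $2M-2$ resistors, and this number cannot be lowered. Thus the bound $M+1$, which holds for $M\le3$ and is suggested by counting parameters, fails for every $M\ge4$. We also show that the class of impedances of series-parallel networks with at most $m$ capacitors and $n$ inductors has a minimal generating set, in the sense of Hughes, if and only if $mn=0$ or $m+n\le3$.

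## I. Introduction

This paper determines how many resistors a series-parallel realization can require when the number $M$ of energy storage elements is limited. Under the force-current analogy [1], this is also the number of dampers required by a series-parallel mechanical controller with at most $M$ springs and inerters in total.

An impedance of McMillan degree $M$ depends on $2M+1$ parameters, so one might expect $M+1$ resistors to be enough. The Cauer forms confirm this when all storage elements are of one type. It was proved for $M=2$ by Lin [2] and, without the series-parallel restriction, by Reichert [3]. Jiang and Smith [4] characterized the impedances in Lin's theorem. The closest earlier result is that of Hughes [5], who settled $M=3$ by deforming a network at constant impedance until a resistor disappears, and who proposed the extension to larger $M$. The associated notion of a generic network is studied in [6]. The later papers [7], [8] treat third-order functions realized with at most five or six elements. We know of no published determination of the number of resistors needed by series-parallel networks for any $M\ge4$.

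We show that the answer is $2M-2$ for all $M\ge3$ (Theorem 13). The worst case already occurs with a single inductor, and on an open set of impedances. We also show that the minimal generating sets sought in [5] exist only in the cases already known (Theorem 14). The upper bound is an induction starting from [2] and [5], and most of the work lies in the lower bounds. These use a bicubic impedance for which the deformation in [5] is blocked in both directions. We attach small first-order subnetworks to it, in positions from which they cannot be moved. All our lower bounds concern series-parallel realizations with at most $M$ storage elements.

Section II states the problem, and Sections III and IV contain preliminary results. The upper bound is proved in Section V. The main theorems are stated in Section VI and proved in Section VII. Section VIII gives their mechanical interpretation.

Our notation is as follows. We write $j=\sqrt{-1}$, $\deg$ for McMillan degree, and PR for positive-real (the zero function included). An *immittance* is an impedance or an admittance. For real $\sigma$ we put $f_\sigma(s)=1/(s-\sigma)$. Unless stated otherwise, convergence of rational functions is locally uniform in the open right half plane. The degree cannot increase in such a limit. If it does not decrease, then the suitably normalized coefficients converge. Neighborhoods among functions of a given degree refer to these coefficients.

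## II. Series-parallel networks: resistor counts and minimality

A series-parallel network is built from resistors, inductors and capacitors by repeatedly joining two networks in series or in parallel. Its *subnetworks* are the networks that occur in this construction, and its *structure* is the construction with the element values left unspecified. From now on, every network is series-parallel. Following [5], $\mathcal Z_{m,n}$ is the set of impedances of networks with at most $m$ capacitors and $n$ inductors, and $\mathcal Z_M=\bigcup_{m+n=M}\mathcal Z_{m,n}$.

**Definition 1.** Let $\rho_M$ be the least integer such that every $Z\in\mathcal Z_M$ has a realization with at most $M$ storage elements and at most $\rho_M$ resistors. Define $\rho_{m,n}$ likewise for $\mathcal Z_{m,n}$, using realizations with at most $m$ capacitors and $n$ inductors.

We also use the following terms from [5, Section II]. A *generating set* for $\mathcal Z_M$, or for $\mathcal Z_{m,n}$ with $m+n=M$, is a set of networks with at most $M$ storage elements that realizes every impedance in the class. It is *minimal* if it is a union of generic network classes. A network class is *generic* if each member has fewer elements than the dimension of the set of numerator and denominator coefficient vectors realized by the class. These vectors have at most $2M+2$ entries. Hence every network in a minimal generating set has at most $2M+1$ elements.

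**Problem 2.** (a) Determine $\rho_M$. (b) Determine which of the classes $\mathcal Z_M$ and $\mathcal Z_{m,n}$ have a minimal generating set.

## III. Algebraic constraints on subnetworks

The first lemma is a form of a classical transformation (see [5, Lemma 17]).

**Lemma 3.** Let $N$ be obtained from $N'$ by successively connecting resistors in series or in parallel. Then the impedance $Z$ of $N$ and the admittance $Y'$ of $N'$ satisfy
$$Z=a+\frac1{b+\phi Y'},\qquad a,b\ge0,\quad\phi>0, \tag{1}$$
where $a,b,\phi$ depend continuously on the series resistances and parallel conductances. If all series resistances vanish then $a=0$, and if all parallel conductances vanish then $b=0$. If $V,I$ are the terminal voltage and current of $N$, then the voltage across $N'$ is a constant multiple of $V-aI$. A formula of the form (1) also holds with impedances and admittances interchanged.

*Proof.* The terminal variables satisfy $V=t_{11}V'+t_{12}I'$ and $I=t_{21}V'+t_{22}I'$, where $(t_{ik})$ is a product of nonnegative triangular matrices with unit diagonal. Take $a=t_{12}/t_{22}$, $b=t_{21}t_{22}$ and $\phi=t_{22}^2$. Then $V-aI=V'/t_{22}$, and (1) follows. The last assertion is dual. ∎

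**Lemma 4.** A network whose immittance has a finite pole off the imaginary axis contains a resistor. If the immittance takes distinct, finite, positive values at $0$ and $\infty$, then the network contains at least two resistors.

*Proof.* A lossless immittance has no such pole. If the only resistor is $R$, then the impedance at $0$ and at $\infty$ lies in $\{0,R,\infty\}$, by induction on the construction. ∎

**Definition 5.** A *splitting* of a PR function $H$ is a decomposition $H=H_1+H_2$ into PR functions with no common pole in $\mathbb C\cup\{\infty\}$. It is *proper* if both summands are nonconstant. A *chain* from $Z$ is a finite sequence of nonconstant functions, starting at $Z$, in which each term is either the reciprocal of the preceding term or a summand in a splitting of it. The terms are called *parts* of $Z$. A network is *tight* if its number of storage elements equals the degree of its impedance.

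We have $\deg(H_1+H_2)\le\deg H_1+\deg H_2$, with equality exactly when there is no common pole. So in a tight network every subnetwork is tight and every connection is a splitting. The immittances of the subnetworks that contain storage elements are parts of the impedance.

**Lemma 6.** Let $Z_i\to Z\ne0$, where the $Z_i$ are PR.

1. If the $Z_i$ are realized by networks with a fixed structure, then $Z$ has a realization with no more elements of each kind.
2. If $\deg Z_i=\deg Z$, then any sequence of chains of bounded length from the $Z_i$ has a subsequence converging term by term, without loss of degree, to a chain from $Z$.

*Proof.* If a sum of two PR functions converges, then both summands are bounded at $s=1$. By normality they converge along a subsequence to PR functions. A nonzero PR limit has no zeros in the open right half plane, so in that case the reciprocals also converge. Statement 1 follows by induction on the structure, deleting any subnetwork whose summand tends to zero. For statement 2, subadditivity of the degree shows that if a sum loses no degree in the limit, then neither summand does, and the two limits have no common pole. ∎

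## IV. Biquadratic and bicubic impedances

The next two results are known. They are needed only for the upper bound and for the existence statements in Theorem 14.

**Lemma 7** (Lin [2]; see [5, Lemma 9]). Let $m+n=2$. Every $Z\in\mathcal Z_{m,n}$ has a realization, with at most $m$ capacitors and $n$ inductors, of one of two kinds. Either it has at most one storage element, or it is formed by joining a single storage element to a network with one storage element and then connecting at most one resistor.

**Lemma 8** (Hughes [5, Lemmas 18–19, Theorems 20–21]). If $m+n=3$, then $\rho_{m,n}\le4$ and $\mathcal Z_{m,n}$ has a minimal generating set.

Our lower bounds are based on the following bicubic admittances. For $u\ge0$ and $0\le\gamma\le\frac12$, put
$$D=s^2+\gamma s+1,\qquad c=\tfrac12(1-\gamma u+u^2),$$
$$Y_a=\frac{cs}{1+us},\qquad Y_b=\frac{s+\gamma}{D}=\Big(s+\frac1{s+\gamma}\Big)^{-1},\qquad Y=Y_a+Y_b. \tag{2}$$
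Here $Y_a$ is realized by a capacitor in series with a resistor, and $Y_b$ by an inductor in series with a parallel resistor-capacitor pair.

We will take $\gamma$ at or near a value $\gamma_0\in\{0,\frac12\}$. Let $\Gamma$ consist of two sufficiently small, positively oriented circles of equal radius about the roots of $s^2+\gamma_0s+1$. Define
$$S(F)=-\frac1{2\pi j}\oint_\Gamma sF(s)\,ds.$$
This linear functional is real on real rational functions and is continuous under uniform convergence on $\Gamma$. If all nonreal poles of $F$ lie inside $\Gamma$, then
$$S(F)=-[s^{-2}]F+\sum_{x\in\mathbb R}\operatorname{Res}_x(sF), \tag{3}$$
where $[s^{-2}]F$ is the coefficient of $s^{-2}$ in the expansion of $F$ at infinity.

**Lemma 9.** We have $S(1)=S(Y)=S(Y^2)=0$. For real $\sigma$ with $1+u\sigma\ne0$, put $\mu(\sigma)=\gamma-u+Y_a(\sigma)$. Then, for every real $g$,
$$S\big((Y+g)f_\sigma\big)=-\frac1{D(\sigma)},\qquad S\big((Y+g)^2f_\sigma\big)=\frac{\mu(\sigma)-Y(\sigma)-2g}{D(\sigma)}. \tag{4}$$

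*Proof.* By continuity we may take $u>0$. The functional $S$ annihilates functions with no nonreal poles. Since $Y_b=s^{-1}-s^{-3}+\gamma s^{-4}+\cdots$, equation (3) gives
$$S(Y_b)=0,\quad S(Y_b^2)=-1,\quad S(Y_bf_\sigma)=-1/D(\sigma),\quad S(Y_b^2f_\sigma)=\sigma Y_b(\sigma)^2.$$
The third identity at $\sigma=-1/u$ gives $S(Y_b/(1+us))=-u/(2c)$. Hence $S(Y_aY_b)=\frac12$ and $S(Y^2)=0$. Next,
$$Y_af_\sigma=Y_a(\sigma)f_\sigma+\frac{c}{(1+u\sigma)(1+us)},$$
so
$$S(Y^2f_\sigma)=\sigma Y_b(\sigma)^2-\frac{2Y_a(\sigma)}{D(\sigma)}-\frac u{1+u\sigma}.$$
The identities $sDY_b^2=s+\gamma-Y_b$ and $2cs+uD=(s+u)(1+us)$ reduce this to $(\gamma-u-Y_b(\sigma))/D(\sigma)$. Now (4) follows by linearity. ∎

The next lemma can be viewed as a local form of the regularity condition in [4].

**Lemma 10.** Let $\gamma=\gamma_0$. There is an open neighborhood $\mathcal U$ of $Y_b$, consisting of biquadratic functions with both poles inside $\Gamma$, such that $S(H)\ge0$ whenever $H\in\mathcal U$ is the admittance of a network with two storage elements.

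*Proof.* Let $H\to Y_b$ be a sequence of such admittances. By Lemma 3 we may assume that the networks have boundedly many resistors, and hence a fixed structure. The real parts of $Y_b(j\omega)$ and $1/Y_b(j\omega)$ tend to zero as $\omega\to\infty$, and $Y_b$ has no proper splitting. By Lemma 6, the connection that separates the two storage elements is therefore in series, its summands tend to $s$ and $1/(s+\gamma_0)$, and the series resistances and parallel conductances outside it tend to zero. Lemma 3 gives
$$H=a+\Big(r+\frac{Ls}{1+vs}+\frac k{s+\beta}\Big)^{-1},$$
with $r,v\ge0$ and $(r,v,L,k,\beta)\to(0,0,1,1,\gamma_0)$.

Now $S(H)$ is analytic in these five parameters and, by (3), vanishes when $r=v=0$. At the limit point its derivatives in $r$ and $v$ are $-S(Y_b^2)=1$ and $S(s^2Y_b^2)=2$. So eventually $S(H)\ge0$. ∎

## V. Generating sets with $2M-2$ resistors

**Theorem 11.** If $m+n\ge3$, then $\rho_{m,n}\le2(m+n)-2$.

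None of the replacements in this section increases the number of capacitors or of inductors. Multiplying an immittance by a positive constant only rescales the element values.

**Lemma 12.** Let $H$ be either immittance of a network with $k\ge1$ storage elements. Then $H=a+H'$, where $a\ge0$ is constant and $H'$ is zero or is realized with at most $2k-1$ resistors. If $k=2$, then two resistors suffice for $H'$.

*Proof.* For $k=1$, apply Lemma 3 with $N'$ the storage element. For $k\ge2$, the network is obtained by connecting resistors to a subnetwork with immittance $H_1+H_2$, where $H_i$ is realized with $k_i\ge1$ storage elements and $k_1+k_2=k$. By induction $H_i=a_i+H_i'$. Regard $a_1+a_2$ as one more connected resistor, and apply Lemma 3 with $N'$ realizing $H_1'+H_2'$. Then $H'$ needs at most $(2k_1-1)+(2k_2-1)+1=2k-1$ resistors. If $k=2$, then by Lemma 7 we may assume that one summand is a single storage element, which saves a resistor. ∎

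*Proof of Theorem 11.* We use induction on $M=m+n$, starting from Lemma 8. Let $M\ge4$. A network with fewer than $M$ storage elements needs at most $2M-2$ resistors by Lemma 12, so suppose that there are exactly $M$.

By Lemma 3, one of the two immittances has the form $a+1/(b+\phi(H_1+H_2))$. Here $H_i$ is realized with $k_i$ storage elements, $k_1\ge k_2\ge1$ and $k_1+k_2=M$. Write $H_2=a_2+H_2'$ as in Lemma 12, and note that $b+\phi(H_1+a_2)$ is realized with $k_1$ storage elements. If $k_1\ge3$, the induction hypothesis gives a total of at most
$$1+(2k_1-2)+(2k_2-1)=2M-2$$
resistors. Otherwise $k_1=k_2=2$, and Lemma 12 gives at most $1+3+2=6$. ∎

## VI. The least number of resistors

The following two theorems solve Problem 2.

**Theorem 13.** For every $M\ge3$,
$$\rho_M=\rho_{M-1,1}=\rho_{1,M-1}=2M-2.$$

**Theorem 14.** The class $\mathcal Z_{m,n}$ has a minimal generating set if and only if $mn=0$ or $m+n\le3$. The class $\mathcal Z_M$ has one if and only if $M\le3$.

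They rest on two lower bounds, in which the competing realizations may use storage elements of either type.

**Theorem 15.** Let $m\ge2$, $n\ge1$ and $M=m+n$. Then $\mathcal Z_{m,n}$ contains a nonempty open set of functions of degree $M$ for which every series-parallel realization with at most $M$ storage elements has at least $2m+n-1$ resistors.

**Theorem 16.** There is a function of degree four in $\mathcal Z_{2,2}$ for which every series-parallel realization with at most four storage elements has at least six resistors.

## VII. The least number of resistors: proofs

We prove Theorem 15 first, then Theorem 16, and finally deduce Theorems 13 and 14.

### A. A rigid bicubic impedance

Fix $M$ and take $\gamma=\frac12$ in (2). Put
$$A=u+Y,\qquad X_u=u+1/A,\qquad I_u=\{\sigma>-1/u:\ 0<\mu(\sigma)<u\}.$$
The function $\mu$ is increasing for $\sigma>-1/u$, and it tends to $(1+\sigma)/2$ as $u\to0$. So for small $u>0$ the set $I_u$ is a nonempty open interval, which shrinks to $-1$ as $u\to0$.

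A *skeleton* is a tight realization of $X_u$ with at most $3M$ elements, in which each resistor is joined directly to a subnetwork that contains a storage element. We allow series resistances and parallel conductances to be zero.

Drive a skeleton with the current $A$. If the resistor $e$ is joined in series, let $\xi_e$ be its current and put $h_{e,\sigma}=f_\sigma$. If it is joined in parallel, let $\xi_e$ be its voltage and put $h_{e,\sigma}=sf_\sigma/\sigma$. Define
$$Q_e(\sigma)=\frac{S(h_{e,\sigma}\xi_e^2)}{\xi_e(\sigma)^2},\qquad Q^*(\sigma)=\frac{-1}{D(\sigma)\,(Y(\sigma)+\mu(\sigma))}.$$
The quantity $Q_e(\sigma)$ will measure the effect of placing at $e$ a small subnetwork with a pole at $\sigma$.

**Lemma 17.** The following hold for all sufficiently small $u>0$.

1. Every term of a chain of at most $6M$ steps from $X_u$ is finite and nonzero on $I_u$ and on $\Gamma$.
2. $S(1/(X_u-r))\le0$ for all real $r$ near $u$.
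3. Every skeleton is obtained by connecting resistors, called *outer*, to a parallel connection of two networks with admittances $H_a$ and $H_b$, where $\deg H_a=1$ and $H_b\in\mathcal U$. In (1), applied to the outer resistors, $a=u$.
4. For every resistor $e$ of a skeleton and every $\sigma\in I_u$, we have $Q_e(\sigma)\le Q^*(\sigma)$. Equality holds exactly when $e$ is an outer series resistor and $\xi_e$ is proportional to $Y+\mu(\sigma)$.

*Proof.* As $u\to0$, the cubic $X_u$ tends to the cubic $X_0=1/Y_*$, where $Y_*=s/2+Y_b$. We first find the parts of $X_0$.

Since $\Re Y_*(j\omega)=1/(2|D(j\omega)|^2)$, the function $X_0$ has no pole on the imaginary axis or at infinity, and $\Re X_0(j\omega)=O(\omega^{-6})$. No PR function of degree one has both properties, so $X_0$ has no proper splitting. The real parts of $X_0$, $Y_*$, $Y_b$ and $1/Y_b$ tend to zero at high frequency, so no positive constant can be split from them. The only proper splittings among these functions are
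$$Y_*=s/2+Y_b\qquad\text{and}\qquad 1/Y_b=s+1/(s+\tfrac12).$$
Up to inversion, the parts of $X_0$ are thus $Y_*$, $s/2$, $Y_b$ and $s+\beta$ with $0\le\beta\le\frac12$. Their values at $-1$ are $-\frac56$, $-\frac12$, $-\frac13$ and $\beta-1$. By Lemma 6, this proves statement 1 and the first sentence of statement 3. It also shows that $a\to0$ as $u\to0$, uniformly over skeletons.

Next, consider
$$\psi(u,t)=S\big(1/(X_u-u-t)\big)=S\big(A/(1-tA)\big),$$
which is analytic near $(0,0)$. Lemma 9 gives $\psi(u,0)=\partial_t\psi(u,0)=0$. From $Y_*=\frac s2(1+2s^{-2}-2s^{-4}+s^{-5}+\cdots)$ and (3),
$$\partial_t^2\psi(0,0)=2S(Y_*^3)=-\tfrac34.$$
Hence there is a $t_0>0$ such that $\psi(u,t)<0$ whenever $0<|t|<t_0$ and $u$ is small. This proves statement 2. For a skeleton, (1) and Lemma 10 give $\psi(u,a-u)=\phi S(H_b)\ge0$. So $a=u$, which completes statement 3.

For statement 4, let $u\to0$ along any sequence of skeletons of fixed structure, with $\sigma\in I_u$. By the current and voltage divider rules, $\xi_e$ is a product of $A$ and parts of $X_u$. Along a subsequence it therefore converges uniformly on $\Gamma$ and near $-1$. The table lists the possible limits of $\xi_e$, each followed by the limit of $Q_e(\sigma)$ computed from (3).

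| Position of $e$ | Series | Parallel |
|---|---|---|
| Outer | $Y_*$; $\ 4/5$ | $1$; $\ 0$ |
| In $H_a$ | $s/2$; $\ 0$ | $1$; $\ 0$ |
| In $H_b$, outside its proper splitting | $Y_b$; $\ -1$ | $1$; $\ 0$ |
| In $H_b$, on the inductor's side | $Y_b$; $\ -1$ | $sY_b$; $\ -10$ |
| In $H_b$, on the capacitor's side | $(s+\beta)/D$; $\ -1$ | $1/D$; $\ -1$ |

Since $Q^*(\sigma)\to4/5$, the inequality is strict for small $u$ unless $e$ is an outer series resistor. In that case $\xi_e$ is a real linear combination of the terminal current $A$ and the terminal voltage $1+uA$. As it tends to $Y_*$, it is proportional to $Y+g$ for some real $g$. By (4),
$$Q^*(\sigma)-Q_e(\sigma)=Q^*(\sigma)\Big(\frac{g-\mu(\sigma)}{Y(\sigma)+g}\Big)^2,$$
which proves statement 4. ∎

### B. Proof of Theorem 15

Fix $u$ as in Lemma 17, and let $\Sigma=\{\sigma_1,\dots,\sigma_{M-3}\}$ be a set of distinct points in $I_u$. We say that a sequence of rational functions $H_\varepsilon$, with $\varepsilon\to0$, has *core* $H$ and *index set* $P$ if
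$$H_\varepsilon=\tilde H_\varepsilon+\sum_{k\in P}\frac{x_k}{s-s_k}. \tag{5}$$
Here we require that $H$ has no pole in $\Sigma$, that $\tilde H_\varepsilon\to H$ with $\deg\tilde H_\varepsilon=\deg H$, and that the real numbers $x_k\ne0$ and $s_k$ tend to $0$ and $\sigma_k$ respectively. Then $\deg H_\varepsilon=\deg H+|P|$ for small $\varepsilon$.

**Lemma 18.** Let $H_\varepsilon$ be PR, with core $H$ and index set $P$.

1. If $H\neq0$ has no zero in $\Sigma$, then $1/H_\varepsilon$ has core $1/H$ and index set $P$. Each residue $x_k$ is multiplied by $-H(\sigma_k)^{-2}+o(1)$.
2. Given a splitting of each $H_\varepsilon$, there is a subsequence along which the summands have cores forming a splitting of $H$, and index sets partitioning $P$.

*Proof.* For $k\in P$, write $H_\varepsilon=G+x_k/(s-s_k)$, so that $G\to H$ uniformly near $\sigma_k$. Then $(s-s_k)G+x_k$ tends to $(s-\sigma_k)H$. It therefore has exactly one zero $s_k'$ near $\sigma_k$, which is simple and real, and $s_k'-s_k=-x_k/G(s_k')$. The residue of $1/H_\varepsilon$ at $s_k'$ is $(s_k'-s_k)/(H(\sigma_k)+o(1))$. Subtracting these principal parts from $1/H_\varepsilon$ leaves a function of degree $\deg H$ that tends to $1/H$. This proves statement 1.

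In a splitting, each pole $s_k$ belongs to exactly one summand. Along a subsequence this assignment is fixed and both summands converge to PR functions. After the principal parts at the $s_k$ are removed, the degrees of the summands add up to $\deg H$. As in Lemma 6, neither loses degree in the limit. ∎

*Step 1: the impedance.* Put $K=m-2$. We take $\sigma_1<\dots<\sigma_K$, and choose $(\sigma_1,\dots,\sigma_{M-3})$ outside finitely many algebraic hypersurfaces. These depend only on $M$ and are specified in Step 4. Let $g_0=0$ and $g_k=\mu(\sigma_k)$ for $1\le k\le K$, so that $g_0<g_1<\dots<g_K<u$. Let $\delta_k=\varepsilon$ for $0\le k\le K$ and $\delta_k=\exp(-1/\delta_{k-1})$ for $k>K$. Define
$$W_0=\frac1Y,\qquad W_k=\frac{\varepsilon}{s-\sigma_k}+\frac1{g_k-g_{k-1}+1/W_{k-1}}\quad(1\le k\le K),$$
$$Z_\varepsilon=\Big(u-\sum_{k>K}\frac{\delta_k}{s-\sigma_k}\Big)+\frac1{u-g_K+1/W_K}. \tag{6}$$
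Each term $\varepsilon/(s-\sigma_k)$ is the impedance of a parallel resistor-capacitor pair. For small $\varepsilon$, the bracket in (6) is the impedance of a resistor in series with $n-1$ parallel resistor-inductor pairs. So these formulas describe a network $N^*$ with $m$ capacitors, $n$ inductors and $2m+n-1$ resistors. By Lemmas 17 and 18, $Z_\varepsilon$ has core $X_u$, index set $\{1,\dots,M-3\}$ and degree $M$.

Suppose that, along a sequence $\varepsilon\to0$, the function $Z_\varepsilon$ has a realization $N$ with at most $M$ storage elements and fewer than $2m+n-1$ resistors. Then $N$ is tight and has at most $3M$ elements. Passing to a subsequence, we may assume that its structure is fixed.

*Step 2: the skeleton of $N$.* Descend through the construction of $N$, applying Lemma 18. Stop at any summand with constant core, and call the corresponding subnetwork a *branch*. Every nonconstant core encountered is a part of $X_u$, so Lemma 17(1) allows the descent to continue through it. The degrees of the cores add, so the descent ends at branches and at exactly three storage elements.

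Replacing each branch by a resistor equal to its core gives a skeleton $N_0$. Each index $k$ belongs to exactly one branch $e(k)$. Write $\xi_k=\xi_{e(k)}$, $h_k=h_{e(k),\sigma_k}$ and $Q_k=Q_{e(k)}(\sigma_k)$.

*Step 3: the positions of the branches.* The impedance $z_e$ of a series branch, and the admittance $y_e$ of a parallel branch, can be written as
$$z_e=z_e(\infty)+\sum_k\frac{\kappa_k}{s-s_k},\qquad y_e=y_e(0)-\sum_k\frac{\kappa_k\,s}{s_k(s-s_k)},$$
where the sums run over the indices of the branch. The constants $z_e(\infty)$ and $y_e(0)$ are nonnegative. Replacing each branch by its constant gives a network $N^\flat$ with impedance $Z^\flat$, whose element values tend to those of $N_0$.

At $N_0$, the standard sensitivity formulas [9] read $\partial Z/\partial z_e=\xi_e^2/A^2$ and $\partial Z/\partial y_e=-\xi_e^2/A^2$. Let $w_k$ be $A(\sigma_k)^2$ times the residue of $Z_\varepsilon$ at its pole near $\sigma_k$. On the way from a branch to the terminals, additions preserve this residue, and each inversion multiplies it by the derivative of that inversion at $\sigma_k$, up to $o(1)$ (Lemma 18). By the chain rule,
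$$w_k=\kappa_k\big(\xi_k(\sigma_k)^2+o(1)\big),\qquad \xi_k(\sigma_k)\ne0. \tag{7}$$

All of this also applies to $N^*$, with the same numbers $w_k$. For $N^*$ we have $Z^\flat=X_u$ and $\kappa_k=\pm\delta_k$, and for $k\le K$ we have $\kappa_k=\varepsilon$ and $\xi_k=Y+g_k$. Hence $w_k/\varepsilon$ has a positive limit for $k\le K$. Moreover, in $N$ every ratio $|\kappa_k|/\delta_k$ has a finite positive limit.

By Lemma 17(1), at each point of $\Gamma$ the impedance depends analytically on the branch immittances near their values in $N_0$. A first-order expansion and (7) give
$$Z_\varepsilon-Z^\flat=\frac1{A^2}\sum_{k\le K}w_k\frac{h_k\xi_k^2}{\xi_k(\sigma_k)^2}+o(\varepsilon)\quad\text{uniformly on }\Gamma. \tag{8}$$
Let $r_\varepsilon$ be the constant $a$ in (1) for the outer resistors of $N^\flat$, and put $\Psi(Z)=S(1/(Z-r_\varepsilon))$. Lemma 17(3) gives $r_\varepsilon\to u$. For small $\varepsilon$, Lemma 17(2) and Lemma 10 then give
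$$\Psi(X_u)\le0\le\Psi(Z^\flat).$$
Both $1/(Z_\varepsilon-r_\varepsilon)$ and $1/(Z^\flat-r_\varepsilon)$ tend to $A$ on $\Gamma$. Applying (8) to $N$ and to $N^*$, we obtain
$$\Psi(Z_\varepsilon)=\Psi(Z^\flat)-\sum_{k\le K}w_kQ_k+o(\varepsilon)=\Psi(X_u)-\sum_{k\le K}w_kQ^*(\sigma_k)+o(\varepsilon).$$
Therefore
$$\sum_{k\le K}w_k\big(Q^*(\sigma_k)-Q_k\big)\le o(\varepsilon).$$
Each difference $Q^*(\sigma_k)-Q_k$ is nonnegative and independent of $\varepsilon$, so each is zero. By Lemma 17(4), for $k\le K$ the branch $e(k)$ is an outer series branch, and $\xi_k$ is proportional to $Y+g_k$. In particular, these $K$ branches are distinct.

*Step 4: resistors within a branch.* We claim that a branch with $d$ indices contains at least $d$ resistors, and at least $d+1$ if its core is positive. This is clear for $d=0$, so let $d\ge1$. Being tight, the branch has $d$ storage elements.

Fix a structure with $\ell\le3M$ elements, and one of its two immittances. Consider the tuples $(x_0,\dots,x_d,s_1,\dots,s_d)$, with distinct $s_i$ and nonzero $x_1,\dots,x_d$, for which this structure realizes $x_0+\sum_i x_i/(s-s_i)$. They form a semi-algebraic set of dimension at most $\ell$, invariant under positive scaling of $(x_0,\dots,x_d)$. If $\ell<2d$, project this set by omitting $x_0$. If $\ell=2d$, take its slice $x_0=1$. In either case the result has dimension less than $2d$, so it lies in the zero set of a nonzero polynomial
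$$p=\sum_\alpha p_\alpha(s_1,\dots,s_d)\,x_1^{\alpha_1}\cdots x_d^{\alpha_d}.$$
Only finitely many polynomials $p$ are needed. The condition imposed in Step 1 is that no nonzero $p_\alpha$ vanishes at a tuple of distinct points of $\Sigma$.

If a branch violated the claim, then one of these polynomials would vanish at its poles and residues (the residues being divided by $x_0$ when $\ell=2d$). These residues have the exact orders of the corresponding $\delta_k$. By Step 3, at most one of those $\delta_k$ equals $\varepsilon$. So the ratio of any two distinct monomials in the residues tends to zero or infinity in absolute value. One term of $p$ then dominates all the others, and $p$ cannot vanish. This proves the claim.

Summing over branches, $N$ has at least $M-3+\nu$ resistors, where $\nu$ is the number of nonzero series resistances and parallel conductances in $N_0$.

*Step 5: resistors in the skeleton.* By Lemma 17(3), $a=u>0$, so some outer series resistance is nonzero. Also $b+\phi(H_a+H_b)=u+Y$. Comparing poles gives
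$$\phi H_a=Y_a+g_a,\qquad\phi H_b=Y_b+g_b,$$
where $g_a=\phi H_a(0)\ge0$ and $g_b=\phi H_b(\infty)\ge0$. By Lemma 4, each of these two subnetworks contributes at least one to $\nu$.

By Lemma 3, the voltage across them is proportional to $(1+uA)-uA=1$. So the total current entering them is proportional to $Y+g_a+g_b$. Between there and the terminals, the current changes only at a nonzero parallel conductance. By Step 3 it takes values proportional to $Y+g_1,\dots,Y+g_K$, and at the terminals it equals $Y+u$. No two of these $K+1$ functions are proportional, so at least $K$ outer conductances are nonzero.

If $g_a+g_b=0$, then $Y$ is a further such value, and at least $K+1$ outer conductances are nonzero. If $g_a+g_b>0$, then Lemma 4 gives a second resistor in one of the two subnetworks. In both cases $\nu\ge1+2+(K+1)=m+2$.

Thus $N$ has at least $M-3+m+2=2m+n-1$ resistors, a contradiction. The asserted lower bound therefore holds for $Z_\varepsilon$ whenever $\varepsilon$ is small.

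*Step 6: an open set.* Fix such an $\varepsilon$. By Lemma 6(1), the lower bound holds throughout a neighborhood of $Z_\varepsilon$. Insert a small positive resistance in series with the inductor of $Y_b$ in $N^*$, so that the new impedance $\hat Z$ stays in this neighborhood.

Every function of degree $M$ close to $\hat Z$ is realized by the same structure. To see this, reverse the construction (6), subtracting the same constants and the principal parts at the perturbed poles, until a cubic admittance remains that includes the innermost parallel conductance. Its partial fraction expansion determines the last seven element values. All values depend continuously on the function, so they remain positive. Hence $\hat Z$ is an interior point of $\mathcal Z_{m,n}$. ∎

### C. Proof of Theorem 16

We now take $\gamma_0=0$, and put $u=1$ and $\gamma=\eta$ in (2), where $\eta\ge0$ is small. For $L>0$, define
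$$g=\eta+\frac{\eta}{2(1-\eta)},\qquad A=g+Y,\qquad z=\frac1A,\qquad B=\frac{Ls}{1+\eta s},$$
$$W=B+z,\qquad Z_\eta=\eta+\frac1{\eta+1/W}. \tag{9}$$
Then $Z_\eta$ lies in $\mathcal Z_{2,2}$ and has degree four. For $\eta>0$, the pole of $B$ is $\sigma=-1/\eta$, and $g=\mu(\sigma)>0$.

Let $\mathcal PF$ denote the sum of the principal parts of $F$ at its poles in $|s|<3$. Define
$$z_\tau=\frac{z(\infty)}{1-\tau z(\infty)}+\mathcal P\frac W{1-\tau W},\qquad\Phi(\tau,t)=S\Big(\frac1{z_\tau-t}\Big).$$
Note that $z_0=z$. Since $F-\mathcal PF$ is the Cauchy integral of $F$ over $|s|=3$, the function $\Phi$ is jointly analytic in $(\tau,t,L,\eta)$ near the origin.

**Lemma 19.** For each sufficiently small $L>0$ there is a disc about $(0,0)$ on which, for all sufficiently small $\eta>0$, we have $\Phi(\tau,t)<0$ except at $(0,0)$.

*Proof.* Lemma 9 gives $\Phi(0,0)=S(A)=0$ and $\partial_t\Phi(0,0)=S(A^2)=0$. At $\tau=0$ we have $\partial_\tau z_\tau=z(\infty)^2+\mathcal P(W^2)$. Since $B=L/\eta-(L/\eta^2)f_\sigma$, this is a linear combination of $1$, $z$, $z^2$ and $(z-z(\sigma))f_\sigma$. Hence $\partial_\tau\Phi(0,0)=-S(A^2\partial_\tau z_\tau)$ is a multiple of
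$$S(Af_\sigma)-S(A^2f_\sigma)/A(\sigma).$$
This vanishes by (4), because $g=\mu(\sigma)$. By continuity, it remains to show that the Hessian of $\Phi$ at $(0,0)$ is negative definite when $\eta=0$ and $L>0$ is small.

For $\eta=0$ we have $A=s/(s+1)+s/(s^2+1)$. Its expansions at $\infty$ and at $-1$ are
$$1+s^{-2}-2s^{-3}+\cdots\qquad\text{and}\qquad-(s+1)^{-1}+\tfrac12+O((s+1)^2).$$
So (3) gives $S(sA)=S(sA^2)=1$ and $S(A^3)=-\frac34$.

At $L=0$ we have $z_\tau=1/(A-\tau)$. Thus $\Phi(\tau,0)=\partial_t\Phi(\tau,0)=0$ and $\partial_t^2\Phi(0,0)=-\frac32$. Also, at $L=0$,
$$\partial_Lz_\tau=\frac{sA^2}{(A-\tau)^2}-\frac s{(1-\tau)^2}+\text{constant},$$
whence
$$\partial_L\Phi(\tau,0)=-S(sA^2)+\frac{S(s(A-\tau)^2)}{(1-\tau)^2}=-\frac{\tau^2}{(1-\tau)^2}.$$
The Hessian is therefore
$$\begin{bmatrix}-2L+O(L^2)&O(L)\\O(L)&-\frac32+O(L)\end{bmatrix},$$
which is negative definite for small $L>0$. ∎

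Fix such an $L$. Suppose that, along a sequence $\eta\to0^+$, the function $Z_\eta$ has a realization $N$ with at most four storage elements and at most five resistors. Then $N$ is tight, and we may assume that its structure is fixed.

*Step 1: the structure of $N$.* The limit of $Z_\eta$ is the quartic
$$Z_0=Ls+z_*,\qquad z_*=\frac1{2s}+F_0,\qquad F_0=\frac{2s^2+s+1}{2(s^2+s+2)}.$$
The real part of $F_0(j\omega)$ vanishes only at $\omega=\pm1$, and $F_0(j)=j/2$. Let $F$ be any of $F_0$, $F_0+Ls$, $z_*$ and $Z_0$. A splitting of $F$ can only detach some of its lossless terms.

If $F\ne z_*$, then $1/F$ has no pole on the extended imaginary axis, and its real part vanishes at $\deg F$ points of that axis, namely $\pm j$ and the poles of $F$ there. The real part of any nonzero summand of $1/F$ is a nonzero, nonnegative rational function of $\omega$, so it has at least a double zero at each of these points. The summand therefore has degree at least $\deg F$, and the other summand is zero. Finally, the only splitting of $1/z_*$ into nonzero terms is $s/(s+1)+s/(s^2+1)$.

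Thus a chain that reaches $F_0$ or $F_0+Ls$ can never reach degree one. By Lemma 6, the first two proper splittings in $N$ must converge to $Z_0=Ls+z_*$ and to the above splitting of $1/z_*$. So $N$ has the following form.

- Outer resistors are connected to a series connection of two networks, with impedances $B'\to Ls$ and $Z'\to z_*$.
- The network for $Z'$ consists of *middle* resistors connected to a parallel connection of two networks, with admittances $H_a\to s/(s+1)$ and $H_b\to s/(s^2+1)$.

No degree is lost in these limits. All outer and middle series resistances and parallel conductances tend to zero.

*Step 2: rigidity.* By (9) and Lemma 3, $B'+Z'$ is the image of $W$ under a real Möbius transformation that tends to the identity. Hence
$$B'+Z'=b_1+\phi_1\frac W{1-\tau W},\qquad b_1\to0,\quad\tau\to0,\quad\phi_1\to1.$$
The pole of $B'$ lies outside $|s|\le3$, and those of $Z'$ lie inside. So $Z'-\phi_1z_\tau$ is constant. Applying (1) to the middle resistors gives $Z'=r+1/(b_2+\phi_2(H_a+H_b))$. Therefore
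$$\frac1{z_\tau-t}=\phi_1\big(b_2+\phi_2(H_a+H_b)\big)$$
for some $t\to0$. By Lemma 10, $\Phi(\tau,t)=\phi_1\phi_2S(H_b)\ge0$. Lemma 19 now forces $\tau=t=0$.

*Step 3: the count.* It follows that
$$B'=\phi_1(B+b'),\qquad Z'=r+\phi_1z,\qquad\phi_1\phi_2H_a=Y_a+g_a,\qquad\phi_1\phi_2H_b=Y_b+g_b,$$
where $\phi_1b_2+g_a+g_b=g>0$. Evaluation at $0$ or $\infty$ shows that $b',g_a,g_b\ge0$. By Lemma 4, the networks for $B'$, $H_a$ and $H_b$ each contain a resistor, and each contains two if the corresponding constant $b'$, $g_a$ or $g_b$ is positive. We find three further resistors.

1. Since $Z_\eta$ is finite at the poles of $W$, there is an outer parallel resistor.
2. Since $Z_\eta=\eta\ne0$ at the zeros of $W$, either there is an outer series resistor, or $r>0$ and there is a middle series resistor, or $b'>0$.
3. Since $g>0$, either $b_2>0$ and there is a middle parallel resistor, or $g_a>0$, or $g_b>0$.

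These six resistors are distinct, which is a contradiction. ∎

### D. Proofs of Theorems 13 and 14

The substitution $s\mapsto1/s$ interchanges capacitors and inductors, so $m$ and $n$ play symmetric roles.

*Proof of Theorem 13.* Theorem 11 bounds all three numbers above by $2M-2$. Theorem 15, with $m=M-1$ and $n=1$, gives the same lower bound. ∎

*Proof of Theorem 14.* Minimal generating sets exist for $mn=0$ by the Cauer forms, for $m+n\le2$ by [5, Lemmas 7 and 9], and for $m+n=3$ by Lemma 8. Taking unions covers $\mathcal Z_M$ for $M\le3$.

Now let $m\ge n\ge1$ and $M=m+n\ge4$. If $m\ge3$, then $2m+n-1\ge M+2$ and Theorem 15 applies. Otherwise $m=n=2$ and Theorem 16 applies. In both cases $\mathcal Z_{m,n}$ contains a function of degree $M$ whose realizations with at most $M$ storage elements all have exactly $M$ storage elements and at least $M+2$ resistors. A network in a minimal generating set has at most $2M+1$ elements, so it cannot realize this function. Hence neither $\mathcal Z_{m,n}$ nor $\mathcal Z_M$ has a minimal generating set. ∎

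## VIII. Passive mechanical control

The force-current analogy replaces resistors, inductors and capacitors by dampers, springs and inerters. Consider an optimization over all series-parallel controllers with at most $M\ge3$ springs and inerters in total, for example by the structure-immittance method of [10]. Theorem 11 shows that no impedance is lost by allowing only $2M-2$ dampers. Theorem 15 shows that any smaller allowance omits an open set of realizable impedances, each of which needs only one spring. For $M=4$ the required allowance is six dampers, one more than a parameter count suggests.

## IX. Conclusions

For every $M\ge3$, exactly $2M-2$ resistors are needed in the worst case to realize the impedances in $\mathcal Z_M$ by series-parallel networks with at most $M$ storage elements. The theorem of [5] is the case $M=3$, and minimal generating sets do not exist for larger classes that allow both types of storage element.

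For prescribed numbers of each type, with $m,n\ge1$ and $m+n\ge3$, we have shown that
$$m+n+\max(m,n)-1\ \le\ \rho_{m,n}\ \le\ 2(m+n)-2.$$
The upper bound is attained when $\min(m,n)=1$ and when $m=n=2$. We leave open the exact value of $\rho_{m,n}$ in the remaining cases.

## References

[1] M. C. Smith, "Synthesis of mechanical networks: the inerter," *IEEE Trans. Automat. Control*, vol. 47, 2002.

[2] P. M. Lin, "A theorem on equivalent one-port networks," *IEEE Trans. Circuit Theory*, vol. 12, 1965.

[3] M. Reichert, "Die kanonisch und übertragerfrei realisierbaren Zweipolfunktionen zweiten Grades," *Arch. Elek. Übertragung*, vol. 23, 1969.

[4] J. Z. Jiang and M. C. Smith, "Regular positive-real functions and five-element network synthesis for electrical and mechanical networks," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[5] T. H. Hughes, "Minimal series-parallel network realizations of bicubic impedances," *IEEE Trans. Automat. Control*, vol. 65, 2020. Numbering follows arXiv:1804.01493.

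[6] T. H. Hughes, A. Morelli and M. C. Smith, "On a concept of genericity for RLC networks," *Systems Control Lett.*, vol. 134, 2019.

[7] K. Wang and M. Z. Q. Chen, "Passive mechanical realizations of bicubic impedances with no more than five elements for inerter-based control design," arXiv:2108.10482.

[8] K. Wang, M. Z. Q. Chen and F. Liu, "Series-parallel mechanical circuit synthesis of a positive-real third-order admittance using at most six passive elements for inerter-based control," arXiv:2303.14196.

[9] R. M. Cohn, "The resistance of an electrical network," *Proc. Amer. Math. Soc.*, vol. 1, 1950.

[10] S. Y. Zhang, J. Z. Jiang and S. A. Neild, "Passive vibration control: a structure-immittance approach," *Proc. R. Soc. A*, vol. 473, 2017.
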